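# Quadratic Graph Networks and Branchwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph networks with linear equivariant layers on tensors of order $k$ have the power of the $k$-WL isomorphism test. Maron et al. (2019a) found that at order 2 one quadratic operation, matrix multiplication, gains a full WL level without enlarging the tensors. At order $k$ they obtain the same gain from an operation of degree $k$. We ask what quadratic layers achieve at order $k$, and whether degree $k$ is needed.

First, we prove that quadratic networks of order $k$ distinguish two graphs exactly when some pattern of *branchwidth* at most $k$ has different numbers of homomorphisms to them. They determine the homomorphism count of no other pattern. An analogous characterization holds in every degree.

Second, we identify the operations of each degree that cannot be replaced by others. In degree two these are $\lfloor k/2\rfloor$ batched matrix multiplications. Quadratic networks count cliques on $\lfloor 3k/2\rfloor$ vertices, yet fail to match $(k+1)$-WL for every $k\ge3$. Among all tensor contractions of order $k$ and degree at most $k$, the generalized product of Maron et al. is the only one that yields $(k+1)$-WL. No fixed degree yields $(k+2)$-WL.

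## 1 Introduction

The memory of a higher-order graph network is governed by its tensor order: on $n$ vertices, order $k$ means $n^k$ numbers per channel. Its expressive power is usually measured against the Weisfeiler-Lehman (WL) tests. For networks with linear equivariant layers the two scales coincide, and order $k$ gives $k$-WL.

Maron et al. (2019a) showed that matrix multiplication lifts networks of order 2 to 3-WL. For $k>2$ they proposed a generalized product of $k$ tensors, which reaches $(k+1)$-WL. That product has degree $k$ and is no longer an ordinary matrix multiplication.

There is another natural generalization: raise the order and keep the layers quadratic. One might expect this to give $(k+1)$-WL again. The expectation fails in both directions. We will see two graphs on 32 vertices that 4-WL distinguishes and no quadratic network of order 3 does. We will also see two graphs on 96 vertices that a quadratic network of order 4 distinguishes and 5-WL does not.

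Our first contribution explains these examples. The WL tests correspond to treewidth, whereas quadratic networks correspond to branchwidth (Theorems 1 and 2). Graphs of branchwidth at most 2 are exactly those of treewidth at most 2, which is why matrix multiplication lands on a WL level. This happens at no higher order.

Our second contribution identifies the operations that a network needs. We define *prime* tensor contractions by a connectivity condition. They generate all polynomial equivariant layers, and none can be replaced by other contractions of the same or lower degree (Theorem 3). This gives a simple architecture with the full power of quadratic layers. It also determines exactly which orders and degrees suffice for a given WL test (Theorem 4).

## 2 Previous work

**Higher-order graph networks.** Maron et al. (2019b) classified the linear equivariant layers. The resulting networks of order $k$ are equivalent to $k$-WL (Maron et al., 2019a; Geerts and Reutter, 2022), and Azizian and Lelarge (2021) analyzed the generalized product. Quadratic operations also appear in Kondor et al. (2018) and Chen et al. (2019). Geerts and Reutter bound the power of a network from above by the number of indices its layers use. Puny et al. (2023) give a basis of equivariant polynomials at order 2 and use it to exceed 3-WL. Feng et al. (2023) gain power at fixed order by aggregating over several vertices at once. To our knowledge, the exact power of polynomial layers of a given order and degree was not known.

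**Homomorphism counts.** Dvořák (2010) and Dell et al. (2018) characterized WL by homomorphism counts, and Zhang et al. (2024) did so for several architectures. Our use of labeled patterns follows Grohe et al. (2022). Roberson (2022) calls a class *homomorphism distinguishing closed* if its counts determine the count of no pattern outside it. Neuen (2024) proved this property for bounded treewidth, and Theorem 2 proves it for bounded branchwidth. The closest earlier work is the analysis of the Lasserre hierarchy by Roberson and Seppelt (2023), which concerns one of our $\lfloor k/2\rfloor$ products (see Section 6).

**Branchwidth and tangles.** Branchwidth and its dual notion, the tangle, are due to Robertson and Seymour (1991). Evaluating a tensor network by matrix products along a branch decomposition is a known technique (Dorn, 2006; Austrin et al., 2022). It extends the clique algorithm of Nešetřil and Poljak (1985) and gives the constructive half of Theorem 1. Our negative results use the graphs of Cai et al. (1992), with the idea of moving their twist through a connected region (Dawar and Richerby, 2007). Alekhnovich and Razborov (2011) related branchwidth to the resolution width of similar parity systems.

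## 3 Preliminaries

Graphs are finite and simple unless stated otherwise, and we compare graphs with the same number $n$ of vertices. A tensor of order $k$ is an element of $\mathbb R^{n^k}$, on which $S_n$ acts by permuting all indices simultaneously.

One model *subsumes* another if it distinguishes every pair of graphs that the other does. A model *determines* a graph parameter if the parameter agrees on every pair that the model does not distinguish.

### 3.1 Networks with polynomial layers

Let $k\ge2$. A *$(k,d)$-network* is a composition
$$F=m\circ h\circ P_L\circ\sigma\circ\cdots\circ\sigma\circ P_1,$$
applied to the adjacency matrix. Each $P_i$ is an equivariant polynomial map of degree at most $d$ between multichannel tensors of order at most $k$. The map $\sigma$ is the entrywise ReLU, $h$ is an invariant linear layer, and $m$ is a multilayer perceptron (MLP). Depth and width are unrestricted, and weights may depend on $n$.

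The case $d=1$ gives the usual $k$-order networks, and we call layers of degree at most one *linear*. We call networks with $d=2$ *quadratic*. Since $x=\sigma(x)-\sigma(-x)$, a network can compose polynomial layers exactly. Our negative results allow arbitrary functions of the feature vector in place of $\sigma$.

The *generalized product* of $k$ tensors of order $k$ is
$$\odot(T^1,\dots,T^k)_{i_1,\dots,i_k}=\sum_{j=1}^n T^1_{j,i_2,\dots,i_k}\,T^2_{i_1,j,\dots,i_k}\cdots T^k_{i_1,\dots,i_{k-1},j}.$$

### 3.2 The WL tests and homomorphism counts

We number the tests as Maron et al. (2019a) do, so 2-WL has the power of color refinement. Write $\hom(H,G)$ for the number of homomorphisms from $H$ to $G$, and $\operatorname{tw}$ for treewidth. We use three known facts, for $k,\ell\ge2$.

1. $\ell$-WL distinguishes $G,G'$ if and only if $\hom(H,G)\ne\hom(H,G')$ for some $H$ with $\operatorname{tw}(H)\le\ell-1$ (Dvořák, 2010; Dell et al., 2018).
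2. $\ell$-WL determines $\hom(H,\cdot)$ only if $\operatorname{tw}(H)\le\ell-1$ (Neuen, 2024).
3. $(k,1)$-networks subsume $k$-WL. With the generalized product added, they subsume $(k+1)$-WL (Maron et al., 2019a; Azizian and Lelarge, 2021).

### 3.3 Branchwidth

For $A\subseteq E(H)$, let $\bar A=E(H)\setminus A$, and let $\partial A$ be the set of vertices incident with both $A$ and $\bar A$.

A *$d$-branch decomposition* of $H$ is a tree with at least one edge and maximum degree at most $d+1$, together with an injective map from $E(H)$ to its leaves. Each tree edge splits $E(H)$ into two sets $A,\bar A$. The width of the decomposition is the largest $|\partial A|$ that arises, and $\operatorname{bw}_d(H)$ is the least possible width.

The usual branchwidth is $\operatorname{bw}=\operatorname{bw}_2$. Robertson and Seymour (1991) proved
$$\operatorname{tw}(H)+1\le\max\{2,\lfloor 3\operatorname{bw}(H)/2\rfloor\}.\tag{1}$$

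## 4 Contractions and twisted graphs

Both contributions need a description of polynomial layers and a source of hard pairs of graphs. The two lemmas of this section are proved in Appendix A.

**Contractions.** A *contraction* of degree $r\ge0$ consists of a finite index set $X$ and tuples $t_0,\dots,t_r$ of elements of $X$. Each tuple has length at most $k$, repetitions are allowed, and every index occurs in some tuple. The contraction acts on single-channel tensors by
$$C(T^1,\dots,T^r)_u=\sum_{\substack{\varphi:X\to[n]\\ \varphi(t_0)=u}}\ \prod_{j=1}^r T^j_{\varphi(t_j)}.\tag{2}$$
Matrix multiplication has $t_0=(x,z)$, $t_1=(x,y)$ and $t_2=(y,z)$. The entrywise product is also a contraction of degree two. The next lemma is a routine extension of the bases of Maron et al. (2019b) and Puny et al. (2023).

**Lemma 1.** *Each output channel of an equivariant polynomial layer of degree at most $d$ is a linear combination of contractions of degree at most $d$, applied to input channels.*

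**Twisted graphs.** Let $H$ be connected with at least one edge, and let $E(v)$ be the set of edges at $v$. Put
$$W=\Big\{(v,x)\ :\ v\in V(H),\ x\in\mathbb F_2^{E(v)},\ \sum_{c\in E(v)}x_c=0\Big\},\qquad \pi(v,x)=v.$$
The graph $G_0$ on $W$ joins $(v,x)$ to $(w,y)$ when $vw\in E(H)$ and $x_{vw}=y_{vw}$. For $e\in E(H)$, the *twisted* graph $G_e$ is defined in the same way, except that over $e$ we require $x_e\ne y_e$.

For $e,f\in E(v)$, let $g_{v,e,f}$ be the permutation of $W$ that adds $\mathbf 1_e+\mathbf 1_f$ to $x$ in each vertex $(v,x)$ and fixes all other vertices. An edge *touches* a vertex set if it has an endpoint in that set.

**Lemma 2.**

*(a) $\hom(H',G_0)\ge\hom(H',G_e)$ for every graph $H'$, with strict inequality for $H'=H$.*

*(b) The map $g_{v,e,f}$ is an isomorphism from $G_e$ to $G_f$. If two edges $e,f$ touch the same component of $H-S$, then some isomorphism from $G_e$ to $G_f$ preserves $\pi$ and fixes $\pi^{-1}(S)$ pointwise.*

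## 5 Quadratic networks are as powerful as branchwidth

We state both theorems for every degree. For $d=2$ they concern ordinary branchwidth.

**Theorem 1.** *Let $k,d\ge2$. Some $(k,d)$-network distinguishes $G$ and $G'$ if and only if $\hom(H,G)\ne\hom(H,G')$ for some graph $H$ with $\operatorname{bw}_d(H)\le k$.*

Appendix B contains the proof. A branch decomposition is a schedule for computing $\hom(H,G)$. Each tree edge carries a tensor indexed by $\partial A$, and each inner node performs a contraction. Conversely, every feature of a network expands into homomorphism counts that have such a schedule.

Theorem 1 leaves open whether these counts indirectly determine the counts of wider patterns. They do not.

**Theorem 2.** *Let $k,d\ge2$. The $(k,d)$-networks determine $\hom(H,\cdot)$ if and only if $\operatorname{bw}_d(H)\le k$. If $H$ is connected and $\operatorname{bw}_d(H)>k$, no $(k,d)$-network distinguishes the graphs $G_0,G_e$ built from $H$.*

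Appendix C contains the proof, whose idea is as follows. Large width lets us choose a component $\beta(S)$ of $H-S$ for every set $S$ of at most $k$ vertices, so that any $d+1$ chosen components are touched by a common edge. We show that a tensor entry over $S$ cannot detect a twist touching $\beta(S)$. A contraction may involve many more than $k$ indices, possibly lying over all of $H$. However, each of its terms involves only $d+1$ tensor entries, counting the output. We group the terms by their projection to $H$ and move the twist to the common edge, separately for each group.

The cube has treewidth 3 and branchwidth 4 (Bodlaender and Thilikos, 1999), while $K_6$ has treewidth 5 and branchwidth 4. Their twisted pairs are the two examples of the introduction.

**Corollary 1.** *Let $k,d\ge2$.*

*(a) The $(k,d)$-networks determine the number of subgraphs isomorphic to $H$ if and only if every loopless quotient of $H$ has $\operatorname{bw}_d\le k$.*

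*(b) They determine the number of $q$-cliques if and only if the edges of $K_q$ can be covered by $d+1$ sets of at most $k$ vertices. For $d=2$ this means $q\le\lfloor3k/2\rfloor$.*

**A refinement test.** For fixed $k$ and $d$, the condition of Theorem 1 is decidable in deterministic polynomial time. Store all tensors at order $k$, and color the $k$-tuples of both graphs by isomorphism type. Repeatedly apply each of the finitely many contractions of degree at most $d$ to indicators of color classes, and split the classes according to the results. This stabilizes within $2n^k$ rounds. On the given pair, networks compute all class indicators, and the span of the final indicators is closed under all layers. So some network distinguishes the graphs exactly when some class has different sizes in them.

## 6 A simple network with full quadratic power

We now ask which contractions a network needs. Let $S_j$ be the set of entries of $t_j$. Two contractions have the same *shape* if a bijection of their index sets matches their output sets $S_0$, and matches their input sets up to order. The *index graph* has vertex set $X$ and joins two indices when they lie in a common $S_j$, including $j=0$.

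A contraction is *prime* if:

- $S_0,\dots,S_r$ are distinct sets of size exactly $k$;
- deleting any set of at most $k$ indices leaves the index graph nonempty and connected.

Prime contractions of the same shape differ only in the order of their factors and tensor indices. For $k=2$, their index graphs are the triangle and the 3-connected graphs.

**Theorem 3.** *Let $k,d\ge2$.*

*(a) Every contraction of degree at most $d$ is a composition of linear equivariant layers, entrywise products, and prime contractions of degree at most $d$. All tensors involved have order at most $k$.*

*(b) Let $C$ be prime of degree $d$. There is a pair of graphs distinguished by a $(k,d)$-network, but by no network of order $k$ built from linear equivariant layers, arbitrary feature-wise maps, and contractions of degree at most $d$ whose shape differs from that of $C$. If the index graph of $C$ has treewidth at most $w$, where $w\ge k$, then $(w+1)$-WL also distinguishes this pair.*

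Appendix D contains the proof. Part (a) splits a contraction along small separators, as in the decomposition of a graph into 3-connected pieces. For part (b) we glue two copies of the index graph along $S_0$ and attach many new vertices to each $S_j$. The twist can hide at these vertices unless a contraction covers all the sets of one copy at once. Even then it escapes, unless the contraction has exactly the shape of $C$.

**The quadratic primes.** In a prime contraction every index lies in at least two sets. Indeed, if $x$ lies only in $S_j$, deleting $S_j\setminus\{x\}$ separates $x$ from the indices outside $S_j$. In degree two, the equal sizes of the three sets then force the following structure. Each two sets share $s\ge1$ indices that are not in the third, and $k-2s$ indices lie in all three. Conversely, this structure has a complete index graph on $k+s$ vertices, so it is prime. The quadratic primes are therefore
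$$(T\star_sT')_{b,i,j}=\sum_{l\in[n]^s}T_{b,i,l}\,T'_{b,l,j},\qquad b\in[n]^{k-2s},\quad i,j\in[n]^s,$$
for $1\le s\le p=\lfloor k/2\rfloor$. The operation $\star_s$ is a batch of $n^{k-2s}$ products of $n^s\times n^s$ matrices.

**The model.** Consider networks $m\circ h\circ B_L\circ\cdots\circ B_1$. Each block applies a linear equivariant layer to obtain a tensor $T$ of order $k$, and returns
$$\big(m_0(T),\ m_1(T)\star_1m_1'(T),\ \dots,\ m_p(T)\star_pm_p'(T)\big).$$
The MLPs $m_s,m_s'$ act feature-wise, and the products act channel by channel. For $k=2$ this is the block of Maron et al. (2019a), preceded by a linear layer.

**Corollary 2.** *This model distinguishes exactly the same pairs as quadratic networks of order $k$. Omitting any one of the products $\star_s$ makes it strictly weaker.*

*Proof.* The model is a quadratic network. On a fixed pair of graphs only finitely many feature vectors occur, so MLPs can reproduce entrywise products exactly. Now apply Lemma 1 and Theorem 3. ∎

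**Cost of a block.** Suppose $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. For fixed $k$ and a fixed number of channels, a block uses $O(n^k)$ storage for its features and
$$O\big(n^{k+(\omega-2)\lfloor k/2\rfloor}\big)$$
operations. By Theorem 3(a), the same time bound holds for every quadratic equivariant layer.

**Relation to Roberson and Seppelt (2023).** They characterize level $t$ of the Lasserre hierarchy for graph isomorphism, with non-negativity constraints. In our terms, it is feasible exactly when the graphs agree on the homomorphism counts generated at order $2t$, from adjacency and equality tensors, by entrywise products, index permutations and $\star_t$. They show that these patterns have treewidth at most $3t-1$ and include $K_{3t}$. For $t\ge2$, Theorem 3(b) applied to $\star_1$ gives a pair for which their relaxation is feasible, although both $(2t+1)$-WL and a quadratic network of order $2t$ distinguish it.

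## 7 Comparison with the WL hierarchy

**Theorem 4.** *Let $k,d,\ell\ge2$.*

*(a) The $(k,d)$-networks subsume $\ell$-WL if and only if either $\ell\le k$, or $\ell=k+1$ and $d\ge k$.*

*(b) Adding a set of contractions of degree at most $k$ to $(k,1)$-networks makes them subsume $(k+1)$-WL if and only if the set contains a contraction with the shape of the generalized product.*

*(c) $\ell$-WL subsumes quadratic networks of order $k$ if and only if $\ell\ge\lfloor3k/2\rfloor$.*

*(d) For $k\ge3$, the $(k,d)$-networks are strictly stronger than the $(k,d-1)$-networks.*

*Proof.* (b) The generalized product is prime of degree $k$. Its index graph is $K_{k+1}$, which has treewidth $k$. Apply Fact 3 and Theorem 3(b).

(a) Fact 3 gives sufficiency. Part (b) and Lemma 1 exclude $\ell=k+1$ when $d<k$. To exclude $\ell\ge k+2$, take the graph on $[N]$ that joins $i,j$ when $0<|i-j|\le k+1$. For large $N$ it has treewidth $k+1$, stays connected after deleting at most $k$ vertices, and has every edge in a $k$-clique. Its $k$-cliques therefore form a prime contraction of degree greater than $d$. Apply Theorem 3(b) to this contraction.

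(c) Sufficiency follows from Theorem 1, inequality (1) and Fact 1. Necessity follows from Corollary 1(b) and Fact 2, applied to $K_{\lfloor3k/2\rfloor}$.

(d) It suffices to find a prime of degree $d$. For $d\le k$, take $d+1$ of the $k$-subsets of a $(k+1)$-set. Their index graph is complete. For $d>k$, take all cyclic intervals of length $k$ in $\mathbb Z_{d+1}$. Disconnecting their index graph requires deleting two disjoint runs of $k-1$ indices, and $2k-2>k$. ∎

Table 1 lists the first cases, taking $\omega=2.38$ (Coppersmith and Winograd, 1990).

*Table 1: Quadratic networks of order $k$.*

| Order | Products needed | Time per block | Highest WL level subsumed | Lowest WL level subsuming them |
|---|---|---|---|---|
| 2 | 1 | $n^{2.38}$ | 3 | 3 |
| 3 | 1 | $n^{3.38}$ | 3 | 4 |
| 4 | 2 | $n^{4.76}$ | 4 | 6 |
| 5 | 2 | $n^{5.76}$ | 5 | 7 |
| 6 | 3 | $n^{7.14}$ | 6 | 9 |

## 8 Conclusions

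We determined the distinguishing power of equivariant polynomial networks for every tensor order and layer degree. Matrix multiplication has two generalizations, which coincide at order 2 and differ from order 3 on. Batched matrix products give the power of branchwidth and benefit from fast matrix multiplication. The generalized product gives the power of treewidth, and no other contraction of the same or lower degree can replace it.

These results concern expressiveness with unrestricted width and depth. How the additional products behave in training remains to be tested. It would also be interesting to know whether quadratic networks of order $k$ identify every input graph of branchwidth at most $k$.

## References

- Alekhnovich, M. and Razborov, A. (2011). Satisfiability, branch-width and Tseitin tautologies. *Computational Complexity*.
- Austrin, P., Kaski, P. and Kubjas, K. (2022). Tensor network complexity of multilinear maps. *Theory of Computing*.
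- Azizian, W. and Lelarge, M. (2021). Expressive power of invariant and equivariant graph neural networks. *ICLR*.
- Bodlaender, H. and Thilikos, D. (1999). Graphs with branchwidth at most three. *J. Algorithms*.
- Cai, J.-Y., Fürer, M. and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica*.
- Chen, Z., Villar, S., Chen, L. and Bruna, J. (2019). On the equivalence between graph isomorphism testing and function approximation with GNNs. *NeurIPS*.
- Coppersmith, D. and Winograd, S. (1990). Matrix multiplication via arithmetic progressions. *J. Symbolic Computation*.
- Curticapean, R., Dell, H. and Marx, D. (2017). Homomorphisms are a good basis for counting small subgraphs. *STOC*.
- Dawar, A. and Richerby, D. (2007). The power of counting logics on restricted classes of finite structures. *CSL*.
- Dell, H., Grohe, M. and Rattan, G. (2018). Lovász meets Weisfeiler and Leman. *ICALP*.
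- Diestel, R. and Oum, S. (2021). Tangle-tree duality in abstract separation systems. *Advances in Mathematics*.
- Dorn, F. (2006). Dynamic programming and fast matrix multiplication. *ESA*.
- Dvořák, Z. (2010). On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*.
- Feng, J. et al. (2023). Extending the design space of graph neural networks by rethinking folklore Weisfeiler-Lehman. *NeurIPS*.
- Geerts, F. and Reutter, J. (2022). Expressiveness and approximation properties of graph neural networks. *ICLR*.
- Grohe, M., Rattan, G. and Seppelt, T. (2022). Homomorphism tensors and linear equations. *ICALP*.
- Kondor, R. et al. (2018). Covariant compositional networks for learning graphs. arXiv:1801.02144.
- Maron, H., Ben-Hamu, H., Serviansky, H. and Lipman, Y. (2019a). Provably powerful graph networks. *NeurIPS*.
- Maron, H., Ben-Hamu, H., Shamir, N. and Lipman, Y. (2019b). Invariant and equivariant graph networks. *ICLR*.
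- Nešetřil, J. and Poljak, S. (1985). On the complexity of the subgraph problem. *Comment. Math. Univ. Carolinae*.
- Neuen, D. (2024). Homomorphism-distinguishing closedness for graphs of bounded treewidth. *STACS*.
- Puny, O., Lim, D., Kiani, B., Maron, H. and Lipman, Y. (2023). Equivariant polynomials for graph neural networks. *ICML*.
- Roberson, D. (2022). Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.
- Roberson, D. and Seppelt, T. (2023). Lasserre hierarchy for graph isomorphism and homomorphism indistinguishability. *ICALP*.
- Robertson, N. and Seymour, P. (1991). Graph minors X: Obstructions to tree-decomposition. *J. Combinatorial Theory B*.
- Zhang, B. et al. (2024). Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. *ICLR*.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* An output channel is a linear combination of maps that place a monomial $T^1_{u_1}\cdots T^r_{u_r}$, with $r\le d$, at one output position $u_0$. By equivariance we may average each such map over $S_n$. Let $X$ be the set of entries of $u_0,\dots,u_r$, and put $t_j=u_j$. The average is a multiple of the sum (2) restricted to injective $\varphi$. Möbius inversion over the partitions of $X$ expresses this restricted sum as a linear combination of unrestricted sums with some indices identified. Each of these is a contraction of degree $r$. ∎

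*Proof of Lemma 2.* Part (a) is due to Roberson (2022). Every homomorphism from $H'$ to $G_0$ or $G_e$ projects to a homomorphism $\psi:H'\to H$. The lifts of a fixed $\psi$ are the solutions of a linear system over $\mathbb F_2$. The two systems have the same coefficient matrix, and the one for $G_0$ is homogeneous. This gives the inequality. When $H'=H$ and $\psi$ is the identity, summing all vertex and edge equations for $G_e$ gives $0=1$. So the inequality is then strict.

For (b), the first statement follows from the adjacency rule. If $e,f$ touch the same component, they are joined by a sequence of edges in which consecutive edges share an endpoint in that component. Compose the corresponding maps $g$. ∎

## B Proof of Theorem 1

A *labeled pattern* $(H,\lambda)$ is a multigraph $H$, possibly with loops, and a tuple $\lambda$ of at most $k$ vertices. Its *tensor* on $G$ has at position $u$ the number of homomorphisms sending $\lambda$ to $u$.

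For $A\subseteq E(H)$, let $\partial_\lambda A$ consist of the vertices incident with $A$ that occur in $\lambda$ or are incident with $\bar A$. Recursively, call $A$ *narrow* if $|\partial_\lambda A|\le k$ and one of the following holds:

- $|A|\le1$;
- $A$ is partitioned into between 2 and $d$ nonempty narrow sets.

A pattern is narrow if its whole edge set is. Deleting edges preserves this property.

An unlabeled graph is narrow exactly when $\operatorname{bw}_d\le k$. In one direction, the recursion gives a decomposition. In the other, subdivide a tree edge and root the tree at the new node. Every node then has at most $d$ children, and by induction the edges of $H$ below it form a narrow set.

**From patterns to networks.** Let $H$ be a narrow unlabeled graph. For a narrow set $A$, define a tensor $T_A$ indexed by the maps $\partial A\to V(G)$. Its entry counts the extensions of that map to a homomorphism of the subgraph formed by $A$.

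For a single edge, $T_A$ is a linear equivariant function of the adjacency matrix. Suppose $A$ is partitioned into $A_1,\dots,A_r$. The set $X=\bigcup_j\partial A_j$ contains $\partial A$ and every vertex shared by two parts. Hence $T_A$ is a contraction of $T_{A_1},\dots,T_{A_r}$ with index set $X$. A $(k,d)$-network thus computes $T_{E(H)}$. Multiplying by $n$ for each isolated vertex gives $\hom(H,G)$.

**From networks to patterns.** We first show that a contraction of degree $r\le d$, applied to tensors of narrow patterns $(H_j,\lambda_j)$, gives the tensor of a narrow pattern.

Take the disjoint union of $X$ and the $H_j$, and identify $\lambda_j$ with $t_j$ entry by entry. Call the result $H$, and let $\lambda$ be the image of $t_0$. The tensor of $(H,\lambda)$ is (2). Unlabeled vertices of $H_j$ are not identified with anything. So for $A\subseteq E(H_j)$, the set $\partial_\lambda A$ lies in the image of $\partial_{\lambda_j}A$, and $E(H_j)$ remains narrow. Finally, $E(H)$ is the disjoint union of these at most $d$ sets, and every vertex of $\partial_\lambda E(H)$ occurs in $\lambda$. Thus $(H,\lambda)$ is narrow.

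Now fix $G$, $G'$ and a network. We claim that every channel is a linear combination of tensors of narrow patterns, with the same coefficients on both graphs. This holds for the input. Polynomial layers preserve it by Lemma 1 and the preceding paragraph. On the finitely many feature vectors that occur, any feature-wise map agrees with a polynomial. Constants and entrywise products are contractions of degree at most two, so feature-wise maps preserve the claim as well.

The outputs of $h$ are therefore linear combinations of homomorphism counts of narrow unlabeled multigraphs. Those with loops contribute zero, and repeated edges can be deleted. If all counts with $\operatorname{bw}_d\le k$ agree on $G$ and $G'$, then so does the network. ∎

## C Proof of Theorem 2

### C.1 Choosing components

For $d=2$ the next lemma is the existence of a tangle. We adapt the argument of Robertson and Seymour (1991) to all $d$. Diestel and Oum (2021) give a general theory of such dualities.

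**Lemma 3.** *Let $d\ge2$ and $\operatorname{bw}_d(H)>k$. For each $S\subseteq V(H)$ with $|S|\le k$ one can choose a component $\beta(S)$ of $H-S$, so that for any such sets $S_0,\dots,S_d$ some edge touches all of $\beta(S_0),\dots,\beta(S_d)$.*

*Proof.* Write $E=E(H)$. The function $A\mapsto|\partial A|$ is symmetric and submodular. Call $A$ *thin* if $|\partial A|\le k$.

Let $\mathcal A$ be a family of subsets of $E$ that is closed under taking subsets. An *$\mathcal A$-tree* is a tree with at least one edge and maximum degree at most $d+1$, together with a map from $E$ to its leaves. Each leaf must receive a member of $\mathcal A$, and each tree edge must split $E$ into thin sets.

By assumption, the family of sets of size at most one has no such tree. Extend it to a maximal subset-closed family $\mathcal A$ with no $\mathcal A$-tree.

*Claim 1: if $A$ is thin, then $A\in\mathcal A$ or $\bar A\in\mathcal A$.* Otherwise, take a counterexample with $|\partial A|$ least. By maximality there is an $(\mathcal A\cup2^A)$-tree. One of its leaves, $z_1$, receives a set $B\subseteq A$ with $B\notin\mathcal A$.

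Let $Y\supseteq B$. The set $Y\cap A$ contains $B$, and its complement contains $\bar A$, so neither is in $\mathcal A$. Minimality gives $|\partial(Y\cap A)|\ge|\partial A|$. Submodularity then gives $|\partial(Y\cup A)|\le|\partial Y|$.

We may therefore move all of $A$ to $z_1$ while keeping every split thin. Now $z_1$ receives exactly $A$, and all other leaves receive members of $\mathcal A$. In the same way we obtain a second tree with a leaf $z_2$ receiving $\bar A$. Join $z_1$ to $z_2$ by an edge. Place the elements of $\bar A$ as in the first tree and those of $A$ as in the second. The result is an $\mathcal A$-tree, a contradiction.

*Claim 2: no $d+1$ thin members of $\mathcal A$, repetitions allowed, cover $E$.* Otherwise, take such a cover of least total size. Symmetry and submodularity give
$$|\partial(A\setminus B)|+|\partial(B\setminus A)|\le|\partial A|+|\partial B|.$$
If two members overlapped, one could thus be replaced by a smaller thin set. So the cover is a partition, and a star is an $\mathcal A$-tree, a contradiction.

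Now fix $S$. Partition $E$ into *pieces*: the single edges inside $S$ and, for each component $K$ of $H-S$, the set $E_K$ of edges touching $K$. Every union of pieces has its boundary in $S$ and is thin.

If two such unions $A,B$ lie in $\mathcal A$, so does $A\cup B$. Otherwise its complement lies in $\mathcal A$ by Claim 1, and the three sets contradict Claim 2. Since $E\notin\mathcal A$, some piece lies outside $\mathcal A$. It is not a single edge, so it is some $E_K$. Put $\beta(S)=K$.

By Claim 1, $E\setminus E_{\beta(S)}$ is a thin member of $\mathcal A$. By Claim 2, any $d+1$ of these sets miss a common edge. ∎

### C.2 Hiding the twist

Let $H$ be connected. In this subsection, $\beta(S)$ may be any nonempty union of components of $H-S$, for each $S$ with $|S|\le k$. We apply $\beta$ to a tuple through its set of entries.

A *feature* is an equivariant map from graphs on $W$ to tensors of order at most $k$. Call a feature $T$ *blind* if
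$$T(G_e)_u=T(G_0)_u\qquad\text{whenever $e$ touches }\beta(\pi(u)).$$
The adjacency matrix is blind, because such an edge $e$ has an endpoint outside $\pi(u)$. Linear combinations and feature-wise functions of blind features are blind. A blind feature of order zero agrees on $G_0$ and every $G_e$, since $\beta(\emptyset)=V(H)$.

Consider a contraction of blind features $T^1,\dots,T^r$ at an output position $u$. For $\psi:X\to V(H)$ with $\psi(t_0)=\pi(u)$, let $\Sigma_\psi(G)$ be the part of the sum (2) in which $\pi\circ\varphi=\psi$. Let $R_j$ be the set of entries of $\psi(t_j)$.

**Lemma 4.** *If $e$ and $f$ touch the same component of $H-R_0$, then $\Sigma_\psi(G_e)=\Sigma_\psi(G_f)$. If $f$ also touches each of $\beta(R_1),\dots,\beta(R_r)$, then this value equals $\Sigma_\psi(G_0)$.*

*Proof.* Let $g$ be the isomorphism of Lemma 2(b). It fixes $u$ and preserves $\pi$. By equivariance, $\varphi\mapsto g\circ\varphi$ matches the terms of $\Sigma_\psi(G_e)$ with equal terms of $\Sigma_\psi(G_f)$. Under the second assumption, blindness gives $T^j(G_f)_{\varphi(t_j)}=T^j(G_0)_{\varphi(t_j)}$ for every factor of every term. ∎

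### C.3 Completing the proof

If $\operatorname{bw}_d(H)\le k$, apply Theorem 1.

Suppose $H$ is connected and $\operatorname{bw}_d(H)>k$, and take $\beta$ from Lemma 3. Consider a contraction of degree at most $d$, and let $e$ touch $\beta(R_0)$. For each $\psi$, some edge $f$ touches all of $\beta(R_0),\dots,\beta(R_r)$. Lemma 4, summed over $\psi$, shows that the contraction preserves blindness. By Lemma 1, every channel of every $(k,d)$-network is blind. So no such network distinguishes $G_0$ from $G_e$, although $\hom(H,G_0)>\hom(H,G_e)$.

Now suppose $H$ is disconnected and $\operatorname{bw}_d(H)>k$. A disjoint union of narrow graphs is narrow, so some component $H_1$ has width greater than $k$. Build $G_0,G_e$ from $H_1$, and compare $G_0\sqcup H$ with $G_e\sqcup H$.

Counts of connected patterns add over disjoint unions, and components of narrow graphs are narrow. By Theorem 1, no $(k,d)$-network distinguishes the new pair. Each component of $H$ has a positive count in both graphs. By Lemma 2(a), its count in the first is at least its count in the second, and for $H_1$ the inequality is strict. Multiplying over the components shows that $\hom(H,\cdot)$ differs on the pair. ∎

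### C.4 Proof of Corollary 1

(a) We use the argument of Curticapean et al. (2017). The subgraph count equals $\sum_ic_i\hom(H_i,\cdot)$, where the $H_i$ are the non-isomorphic loopless quotients of $H$, taken as simple graphs, and every $c_i$ is nonzero. This gives sufficiency.

Conversely, suppose the subgraph count is determined, and let $G,G'$ be indistinguishable. Homomorphism counts multiply over categorical products. By Theorem 1, $G\times K$ and $G'\times K$ are thus indistinguishable for every graph $K$. Hence
$$\sum_ic_i\big(\hom(H_i,G)-\hom(H_i,G')\big)\hom(H_i,K)=0\qquad\text{for all }K.$$
Homomorphism functions of non-isomorphic graphs are linearly independent. So each $\hom(H_i,\cdot)$ is determined, and Theorem 2 applies.

(b) The number of $q$-cliques is $\hom(K_q,\cdot)/q!$. Given a cover, partition the edges into at most $d+1$ parts, each spanning at most $k$ vertices. Put each part on a binary tree and join the roots to a common node. This decomposition has width at most $k$.

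If there is no cover, then $q>k$, and $\beta(S)=V(K_q)\setminus S$ satisfies the conclusion of Lemma 3. The argument of Section C.3 then applies.

For $d=2$ and $q>k$, every vertex must lie in two sets of a cover, so $2q\le3k$. The three index sets of $\star_{\lfloor k/2\rfloor}$ attain $q=\lfloor3k/2\rfloor$. ∎

## D Proof of Theorem 3

### D.1 Primes generate all contractions

We use induction on $|X|$. Linear layers can permute indices and extract or insert diagonals, so we may treat the tuples $t_j$ as sets $S_j$. If $|X|\le k$, broadcast all factors to $X$, multiply them entrywise, and sum over $X\setminus S_0$.

Otherwise, enlarge each $S_j$ to a $k$-subset of $X$. For an input this is done by broadcasting. For the output, the added indices are summed afterwards. Multiply factors with equal index sets entrywise, and move any factor with index set $S_0$ outside the sum. The remaining sets are distinct and cover $X$. If the contraction is now prime, we are done.

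If it is not, then $X=X_1\cup X_2$ for proper subsets $X_1,X_2$, where $S=X_1\cap X_2$ has size at most $k$ and the index graph has no edge between $X_1\setminus S$ and $X_2\setminus S$. Each $S_j$ is a clique, so it lies in $X_1$ or in $X_2$. Assume $S_0\subseteq X_1$.

At least one factor meets $X_2\setminus S$. Contract all such factors, with index set $X_2$ and output set $S$. Then contract the result with the remaining factors, with index set $X_1$ and output set $S_0$. Both contractions have degree at most $d$ and fewer indices. This proves (a).

### D.2 The pair associated with a prime

Let $C$ have sets $S_0,\dots,S_d$ and index graph $\Gamma$. Glue two copies $\Gamma^1,\Gamma^2$ of $\Gamma$ by identifying their copies of $S_0$ vertex by vertex. Let $\mathcal S^i$ be the family of $d+1$ sets in copy $i$.

For each $R\in\mathcal S^1\cup\mathcal S^2$, add $M=k(d+1)+1$ new vertices with neighborhood exactly $R$. We call them the *satellites* of $R$. Let $H$ be the resulting connected graph, and let $G_0,G_e$ be its twisted pair.

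For an input graph $G$ with adjacency matrix $A$, define
$$Z_u=\prod_{a<b}A_{u_au_b}\cdot\Big(\sum_y\prod_{a=1}^kA_{u_ay}\Big)^M.$$
Quadratic layers of order $k$ compute $Z$. The inner sum contracts the order-$k$ tensor $\prod_{a<k}A_{u_ay}$ with $A_{u_ky}$, and the rest consists of broadcasts and entrywise products. Moreover,
$$\hom(H,G)=\sum_uZ_u\,C(Z,\dots,Z)_u^2.$$
By Lemma 2(a), a $(k,d)$-network distinguishes $G_0$ from $G_e$.

The graph $H$ arises by gluing copies of $\Gamma$ and $K_{k+1}$ along cliques. Hence $\operatorname{tw}(H)\le\max\{\operatorname{tw}(\Gamma),k\}$, and Fact 1 gives the statement about $(w+1)$-WL.

### D.3 No other contraction detects the twist

Let $|S|\le k$. Since $C$ is prime, $\Gamma^i-S$ is nonempty and connected. Let $K^i(S)$ be the component of $H-S$ containing it, and put $\beta(S)=K^1(S)\cup K^2(S)$. A $k$-set different from $S$ has a vertex outside $S$, which gives two facts.

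- **(P1)** If $S\ne S_0$, then $K^1(S)=K^2(S)$.
- **(P2)** If $R\in\mathcal S^i$ and $R\ne S$, then every satellite of $R$ outside $S$ lies in $K^i(S)$.

We show that every contraction of degree $r\le d$ whose shape differs from that of $C$ preserves blindness. This includes the contractions that make up linear layers, so it proves (b).

Use the notation of Section C.2. Let $e$ touch $K^i(R_0)$, and fix $\psi$. It suffices to show that $\Sigma_\psi(G_e)=\Sigma_\psi(G_0)$.

**Case 1: some $R\in\mathcal S^i$ differs from all of $R_0,\dots,R_r$.** Since $M>k(d+1)$, some satellite of $R$ lies outside every $R_j$. By (P2) it belongs to every $K^i(R_j)$. Apply Lemma 4 with any edge $f$ at this satellite.

In the remaining cases, $r=d$ and $R_0,\dots,R_d$ are the members of $\mathcal S^i$ in some order. Each has $k$ elements. So every $t_j$ has $k$ distinct entries, and $\psi$ is injective on them. Also $\psi(X)=V(\Gamma^i)$.

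**Case 2: $\psi$ is injective.** The shapes differ, so $R_0\ne S_0$. Take a vertex of the other copy $\Gamma^{3-i}$ outside $S_0$. It lies in every $\beta(R_j)$, and by (P1) it lies in $K^i(R_0)$. Apply Lemma 4 with any edge $f$ at this vertex.

**Case 3: some vertex $v$ has at least two preimages under $\psi$.** Each tuple contains at most one of them. For each $x\in\psi^{-1}(v)$, choose a tuple $t_j$ containing a different preimage of $v$. Then $v\in R_j$, and $x$ does not occur in $t_j$. Let $f_x$ be an edge from $v$ to a satellite of $R_j$. By (P2),
$$f_x\text{ touches }K^i(R_l)\text{ for every tuple }t_l\text{ containing }x.\tag{3}$$

If $t_0$ contains a preimage $x_0$ of $v$, put $f=f_{x_0}$. Otherwise $v\in K^i(R_0)$, and we let $f$ be any edge at $v$. In both cases $f$ touches $K^i(R_0)$, so Lemma 4 gives $\Sigma_\psi(G_e)=\Sigma_\psi(G_f)$.

For a map $\varphi$ in this sum, define
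$$\varphi'(x)=\begin{cases}g_{v,f,f_x}(\varphi(x))&\text{if }\psi(x)=v,\\ \varphi(x)&\text{otherwise.}\end{cases}$$
The choice of $f$ ensures that $\varphi'(t_0)=\varphi(t_0)$. Hence $\varphi\mapsto\varphi'$ permutes the maps in the sum.

Let $l\ge1$. If $t_l$ contains a preimage $x$ of $v$, then $\varphi'(t_l)=g_{v,f,f_x}(\varphi(t_l))$. Equivariance, (3) and blindness give
$$T^l(G_f)_{\varphi(t_l)}=T^l(G_{f_x})_{\varphi'(t_l)}=T^l(G_0)_{\varphi'(t_l)}.$$
If $t_l$ contains no preimage of $v$, then $\varphi'(t_l)=\varphi(t_l)$ and $v\in K^i(R_l)$. So $f$ touches $\beta(R_l)$, and blindness again gives $T^l(G_f)_{\varphi(t_l)}=T^l(G_0)_{\varphi'(t_l)}$.

Multiplying over $l$ and summing over $\varphi$ yields $\Sigma_\psi(G_f)=\Sigma_\psi(G_0)$. ∎
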